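# Sharp pointwise adaptation in nonparametric regression with one-sided errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is estimated at a point from data with one-sided errors, when neither its Hölder regularity nor the error distribution is known. Jirak, Meister and Reiß determined the rate of the adaptive risk, which carries a logarithmic loss. We show that overestimation and underestimation have different optimal rates, and we find the exact asymptotic constant of each for every sharpness $\mathfrak a\in(0,2)$ and every smoothness $\beta>0$. The constant for overestimation, and hence for the total risk, contains the factor $\Gamma(\mathfrak a)\Gamma(2-\mathfrak a)$. Underestimation at an interior point is free of the logarithmic loss exactly when $\beta\le2$. One estimator attains both constants. It needs no second order tail condition and no bounds on $\mathfrak a$ or $\beta$, whereas the lower bounds hold for a known error distribution.

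*AMS subject classifications:* 62G08, 62G32.

*Keywords and phrases:* exact constants, frontier estimation, large deviations, non-regular regression, pointwise adaptation, regular variation.

## 1. Introduction

Consider the observations
$$Y_j=f(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n,$$
with independent errors $\varepsilon_j\le0$. The target is the value $f(x_0)$ of the frontier. On an interval $\mathcal N$ that is a neighbourhood of $x_0$ in $[0,1]$, the function $f$ belongs to the Hölder class $H_{\mathcal N}(\beta,L)$:
$$|f^{(\langle\beta\rangle)}(y)-f^{(\langle\beta\rangle)}(z)|\le L|y-z|^{\beta-\langle\beta\rangle},\qquad y,z\in\mathcal N,$$
where $\langle\beta\rangle$ is the largest integer strictly below $\beta$. The attainable accuracy also depends on the sharpness $\mathfrak a$, the index of regular variation of $P(|\varepsilon_j|\le y)$ as $y\downarrow0$.

Rates for known $\mathfrak a$ and $\beta$ are due to Härdle, Park and Tsybakov [9] and Hall and Van Keilegom [8], and uniform rates to Drees, Neumeyer and Selk [7]. Chichignoud [4] adapts to $\beta$ under a known multiplicative uniform noise. The closest work is that of Jirak, Meister and Reiß [12], who adapt to both parameters. They assume that the quantile function of $|\varepsilon_j|$ at $x=x_j$ satisfies, uniformly in $x$,
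$$Q_x(u)=\mathfrak c_xu^{1/\mathfrak a_x}(\log 1/u)^{\mathfrak b_x}\big(1+O(1/\log(1/u))\big),\qquad u\downarrow0,\tag{1.1}$$
with Hölder continuous parameters. Given an upper bound on $\beta$ and a lower bound on $\mathfrak a\beta$, their estimator has mean squared error
$$O\Big((n/\log n)^{-\frac{2\beta}{\mathfrak a\beta+1}}(\log n)^{\frac{2\mathfrak a\mathfrak b\beta}{\mathfrak a\beta+1}}\Big);\tag{1.2}$$
see Theorem 3.2 of [12], restated as Theorem 9.1 of its supplement. Theorem 8.1 there gives a lower bound of the same order with an unspecified constant.

In regular models the logarithmic loss goes back to Lepski [15] and Brown and Low [2]. Its exact constant was found in several settings by Lepski and Spokoiny [16], Tsybakov [17], Butucea [3] and Klemelä and Tsybakov [13]. For frontiers, Korostelev, Simar and Tsybakov [14] obtain an exact constant in a global, non-adaptive problem under monotonicity.

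We sharpen (1.2) and its lower bound in three respects.

First, we determine the exact constant for all $\mathfrak a\in(0,2)$ and $\beta>0$. Ignorance of the error distribution does not affect it. For $\mathfrak a\ge2$ we prove that $O$ in (1.2) can be replaced by $o$, but we do not determine the exact order in that range.

Second, the rate (1.2) is caused by overestimation alone. Underestimation has a faster optimal rate, with a change of regime at $\beta=2$ in the interior and at $\beta=1$ at the endpoints. We find its exact constant too, and the same estimator attains it. For example, take $|\varepsilon_j|$ standard exponential, $x_0\in(0,1)$ and $\beta=1$. Then the worst-case risks of our estimator satisfy
$$\sup_f\mathbb E_f(\hat f(x_0)-f(x_0))_+^2\sim\frac{L\log n}{n},\qquad \sup_f\mathbb E_f(f(x_0)-\hat f(x_0))_+^2\sim\frac{L}{e\,n}.$$
No estimator that adapts to all degrees of smoothness improves either expression.

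Third, (1.1) is relaxed to arbitrary regular variation, and the bounds on $\mathfrak a$ and $\beta$ are removed. Section 3.2 of [12] expresses doubt that quantiles can be estimated in this generality. Proposition 5.1 below shows that those needed for adaptation can be.

The estimator is constructed in Section 2. Upper and lower bounds are stated in Sections 3 and 4 and proved in Sections 5 and 6. Section 7 contains auxiliary lemmas, and Section 8 treats the preliminary estimators. The results are asymptotic: the tuning sequences grow very slowly, and no claim is made for moderate samples.

## 2. Methodology

We take $x_0\in[0,1)$. The point $1$ is treated by reflection, since only the spacing of the design is used. The inputs are the loss exponent $q>0$ and a number $\bar\beta\in(0,\infty]$, and the estimator adapts to all $\beta<\bar\beta$. The choice $\bar\beta=\infty$ is allowed. Put
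$$\ell=\log n,\qquad M=\lfloor\sqrt{\log\ell}\rfloor,\qquad r=\lfloor\log M\rfloor,\qquad\tau=1/M.$$
All definitions and statements refer to sufficiently large $n$. Let $\mathcal H$ be the set of bandwidths $h=2^{-k}$ in $[e^{\sqrt\ell}/n,\ell^{-3}]$. For $h\in\mathcal H$ write
$$h^\flat=2^{-Mr}h,\qquad u_h=\frac{\ell}{nh},\qquad W_h=\{x\in[0,1]:|x-x_0|\le Mh\}.$$
The supremum norm on a set $W$ is denoted by $\|\cdot\|_W$.

**2.1. Base estimators and critical values.** For an interval $I$, let $\tilde p_I$ minimise $\int_Ip$ over the polynomials of degree at most $r$ with $p(x_j)\ge Y_j$ for all $x_j\in I$. Ties are broken lexicographically. This is the envelope estimator of [12], in the integral form of [7].

Consider the blocks $I=x_0+h^\flat[s,s+1)$, $s=1,\dots,2\lceil\ell^2\rceil+1$, and let $u\in[u_h/(2M),2Mu_h]$. In each block take the $\lceil nh^\flat u\rceil$-th smallest residual $\tilde p_I(x_j)-Y_j$. Let $\hat Q_h(u)$ be the median of these numbers. Define
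$$\hat\delta_h=\hat Q_h(u_h)\wedge1,\qquad \hat\iota_h=\log_2\frac{\hat Q_h(2u_h)}{\hat Q_h(u_h)},\qquad \hat{\mathfrak z}_h=q\hat\iota_h\Big(\log\frac1h-\frac{\hat\iota_h\,\ell}{\bar\beta+\hat\iota_h}\Big),$$
with $\hat\iota_h=1$ if $\hat Q_h(u_h)=0$. Here $\hat\iota_h$ estimates $1/\mathfrak a$, and $\hat{\mathfrak z}_h$ is the critical value.

With $I(h)=x_0+[h,2h)$, the base estimator at bandwidth $h$ is the polynomial
$$p_h=\tilde p_{I(h)}-\tilde p_{I(h)}(x_0)+\tilde p_{I(h^\flat)}(x_0)+e^{-M}\hat\delta_h .$$

**2.2. A test on the residuals.** The *columns* at bandwidth $h$ are the intervals $x_0\pm(h/M)[i,i+1)$, $1\le i<M^2$. Only the plus sign is used if $x_0=0$. The immediate vicinity of $x_0$ is left out on purpose. The *levels* are the numbers $ku_h/M$, $1\le k\le M^2$. A *cell* is the product of a column and an interval $((k-1)u_h/M,ku_h/M]$ with such a $k$.

Attach labels $v_j\in(0,1]$ to the design points in the columns. For a cell $D$, let $N_D$ count the pairs $(x_j,v_j)\in D$, and let $\mu_D$ be the mean of this count for uniformly distributed labels. Then $\mu_D\sim\ell/M^2$. Put
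$$\mathcal G_h(v)=\sum_D\mu_D\Phi(N_D/\mu_D),\qquad\Phi(t)=t\log t-t+1 .$$

**Definition 1.** A polynomial $p$ of degree at most $r$ is *accepted at $h$* if $\|p-p_h\|_{W_h}\le\ell^M\hat\delta_h$ and there are labels with $\mathcal G_h(v)\le\hat{\mathfrak z}_h$ such that, for all $x_j$ in the columns and all levels $u$,
$$\begin{aligned}
p(x_j)-Y_j&\ge-\tau\hat\delta_h,\\
p(x_j)-Y_j&\le(1+\tau)\hat Q_h((1+\tau)u)&&\text{if }v_j\le u,\\
p(x_j)-Y_j&\ge(1-\tau)\hat Q_h((1-\tau)u)&&\text{if }v_j>u.
\end{aligned}\tag{2.1}$$

Only the position of each label among the levels matters, so this is a finite check. The statistic $\mathcal G_h$ is a Poisson form of Hoeffding's likelihood ratio test [11]. Checking residuals on many scales is in the spirit of Davies and Kovac [5].

**2.3. Selection and correction.** Following Lepski's principle [15], set
$$\hat h=\max\{h\in\mathcal H:\ p_h\text{ is accepted at every }h'\in\mathcal H\text{ with }h'\le h\},\qquad\hat p=p_{\hat h},$$
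with $\hat h=\min\mathcal H$ if the set is empty. The final estimator is
$$\hat f(x_0)=\hat p(x_0)+\Delta,\qquad \Delta=\min_{h\in\mathcal H}\big(rE_h+e^{-M}\hat\delta_h\big),\qquad E_h=\max_{|x_j-x_0|\le h}(Y_j-\hat p(x_j))_+ .\tag{2.2}$$
Thus a nearby observation above $\hat p$ raises the estimate by a large multiple of its excess. This correction is negligible for overestimation, and it yields the exact constant for underestimation.

## 3. Asymptotic upper bounds

Write $|\varepsilon_j|=Q_{x_j}(U_j)$ with independent uniform variables $U_j$ and a family of quantile functions $(Q_x)_{x\in[0,1]}$.

**Assumption 3.1.**

(i) $Q=Q_{x_0}$ is positive and regularly varying at $0$ with index $1/\mathfrak a$, where $\mathfrak a\in(0,\infty)$.

(ii) For every $\eta>0$, $\ \sup_{|x-x_0|\le u^\eta}|Q_x(u)/Q(u)-1|=O(1/\log\log(1/u))$ as $u\downarrow0$.

(iii) $\sup_n\max_j\mathbb E|\varepsilon_j|^\nu<\infty$ for some $\nu>0$.

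Condition (ii) is void for identically distributed errors. Under (1.1) with Hölder continuous parameters it holds even with $O(1/\log(1/u))$. Hence the assumptions of [12], which include bounded first moments, imply Assumption 3.1.

**3.1. Rates and constants.** If $x_0\in(0,1)$, let $\Omega=\mathbb R$ and $\gamma=\beta\wedge2$. If $x_0=0$, let $\Omega=[0,\infty)$ and $\gamma=\beta\wedge1$. Define $h_n,\psi_n$ and $w_n,\rho_n$ by
$$\psi_n=Lh_n^\beta\sim Q\Big(\frac{\log n}{nh_n}\Big),\qquad \rho_n=\psi_nw_n^\gamma\sim Q\Big(\frac1{nh_nw_n}\Big).\tag{3.1}$$
By regular variation these sequences exist and are unique up to asymptotic equivalence. They satisfy
$$h_n=n^{-1/(\mathfrak a\beta+1)+o(1)},\qquad w_n=\ell^{-1/(\mathfrak a\gamma+1)+o(1)}.$$
Under (1.1), with the parameters taken at $x_0$,
$$\psi_n\sim L^{\frac1{\mathfrak a\beta+1}}\Big\{\mathfrak c^{\mathfrak a}\Big(\frac{\mathfrak a\beta}{\mathfrak a\beta+1}\Big)^{\mathfrak a\mathfrak b}\frac{(\log n)^{1+\mathfrak a\mathfrak b}}n\Big\}^{\frac\beta{\mathfrak a\beta+1}},\qquad\rho_n\sim\psi_n(\log n)^{-\frac\gamma{\mathfrak a\gamma+1}},$$
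so $\psi_n^2$ has the order (1.2).

For non-integer $\beta$ let $\mathcal F=H_\Omega(\beta,1)$. For integer $\beta$ let $\mathcal F$ consist of all $g$ such that $g(z)-tz^\beta/\beta!$ lies in $H_\Omega(\beta,1)$ for some $t\in[-1,1]$. For non-integer $\beta$ the term $tz^\beta/\beta!$ is read as zero. The class $\mathcal F$ is invariant under $g\mapsto s^{-1}g(s^{1/\beta}\cdot)$, $s>0$. Put
$$\kappa=\Gamma(\mathfrak a)\Gamma(2-\mathfrak a)\quad\text{for }\mathfrak a<2,\qquad\kappa=\infty\quad\text{for }\mathfrak a\ge2,$$
with $\infty\cdot0=0$. For $\xi>0$ define
$$A^+=\inf\Big\{\int_\Omega g^{\mathfrak a}:g\in\mathcal F,\ g\ge0,\ g(0)=1\Big\},$$
$$A^-=\begin{cases}\inf\big\{\int_\Omega g_+^{\mathfrak a}:g\in\mathcal F,\ g(0)=1\big\},&\beta=\gamma,\\[2pt] \int_\Omega(1-B|y|^\gamma/\gamma)_+^{\mathfrak a}\,dy,&\beta>\gamma,\end{cases}$$
where in the second case
$$B=\sup\Big\{g^{(\gamma)}(0):g\in\mathcal F,\ g\ge0,\ g(0)=0,\ \kappa\int_\Omega g^{\mathfrak a}\le\xi\Big\}.$$
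The two constants are
$$C^+(\xi)=\Big(\frac{\xi}{\kappa A^+}\Big)^{\frac\beta{\mathfrak a\beta+1}},\qquad C^-(\xi)=\Big(\frac{q\gamma}{e(\mathfrak a\gamma+1)A^-}\Big)^{\frac\gamma{\mathfrak a\gamma+1}}.$$
They are finite, and positive when $\mathfrak a<2$ (Lemma 7.3). Elementary maximisation gives
$$C^-(\xi)^q=\sup_{s>0}s^q\exp(-A^-s^{\mathfrak a+1/\gamma}).\tag{3.2}$$
At an interior point with $\beta\le1$, the function $(1-|z|^\beta)_+$ is extremal in both problems, so that
$$A^+=A^-=2\Gamma(1+1/\beta)\Gamma(1+\mathfrak a)/\Gamma(1+\mathfrak a+1/\beta).$$

**3.2. Pointwise adaptation.** In the next two theorems, Assumption 3.1 holds, $\beta\in(0,\bar\beta)$ and $L>0$ are arbitrary, and
$$\xi=\frac q{\mathfrak a}\Big(\frac1{\mathfrak a\beta+1}-\frac1{\mathfrak a\bar\beta+1}\Big).\tag{3.3}$$

**Theorem 3.1.** *The estimator (2.2) satisfies*
$$\limsup_{n\to\infty}\ \psi_n^{-q}\sup_{f\in H_{\mathcal N}(\beta,L)}\mathbb E_f|\hat f(x_0)-f(x_0)|^q\le C^+(\xi)^q .$$

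**Theorem 3.2.** *The same estimator satisfies*
$$\limsup_{n\to\infty}\ \rho_n^{-q}\sup_{f\in H_{\mathcal N}(\beta,L)}\mathbb E_f\big(f(x_0)-\hat f(x_0)\big)_+^q\le C^-(\xi)^q .$$

**Remark 1.** If $\beta=\gamma$, then $\rho_n=Lb_n^\beta\sim Q(1/(nb_n))$ with $b_n=h_nw_n$. This is the balance equation for known smoothness, so underestimation pays nothing in rate for adaptation. If $\beta>\gamma$, it pays a positive power of $\log n$, smaller than the power paid by overestimation.

**Remark 2.** For $\mathfrak a\ge2$ we have $C^+=0$, and the risk is of smaller order than (1.2). This is compatible with Theorem 8.3 in the supplement of [12]. The error laws there vary with $n$, and their extreme quantiles differ between nearby design points by a constant factor.

## 4. Asymptotic lower bounds

In this section the estimator may use $\beta$, $L$ and the error distribution.

**Assumption 4.1.** The $|\varepsilon_j|$ have a common density $\varphi$, positive and continuously differentiable on $(0,\infty)$. As $y\downarrow0$, $y\varphi'(y)/\varphi(y)\to\mathfrak a-1$ with $\mathfrak a\in(0,2)$. For some $k>0$, $\varphi'(y)/\varphi(y)=O(y^k)$ as $y\to\infty$ and $\int y^{2k}\varphi(y)\,dy<\infty$.

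This implies Assumption 3.1, and it covers the gamma and Weibull laws of shape $\mathfrak a$. By the smooth variation theorem [1, Theorem 1.8.2], every $Q$ in Assumption 3.1(i) with $\mathfrak a<2$ is equivalent at $0$ to the quantile function of such a density.

We consider estimators $\tilde f_n$ such that, for some $\xi>0$,
$$\mathbb E_{f_0}|\tilde f_n-f_0(x_0)|^q\le n^{-\frac{q\beta}{\mathfrak a\beta+1}-\xi+o(1)}\quad\text{for each polynomial }f_0\text{ of degree at most }\beta.\tag{4.1}$$

**Theorem 4.1.** *Under Assumption 4.1 and (4.1),*
$$\liminf_{n\to\infty}\ \psi_n^{-q}\sup_{f\in H_{[0,1]}(\beta,L)}\mathbb E_f\big(\tilde f_n-f(x_0)\big)_+^q\ge C^+(\xi)^q .$$

**Theorem 4.2.** *Under Assumption 4.1 and (4.1),*
$$\liminf_{n\to\infty}\ \rho_n^{-q}\sup_{f\in H_{[0,1]}(\beta,L)}\mathbb E_f\big(f(x_0)-\tilde f_n\big)_+^q\ge C^-(\xi)^q .$$

The polynomials in (4.1) lie in every Hölder class of smoothness $\beta_1>\beta$. Suppose an estimator attains the risk $n^{-q\beta_1/(\mathfrak a\beta_1+1)+o(1)}$ on these classes for all $\beta_1<\bar\beta$. Then it satisfies (4.1) with the $\xi$ of (3.3). Our estimator is one of these. Hence, under Assumption 4.1, Theorems 3.1 and 3.2 hold with limits and equality, and no adaptive estimator has a smaller constant on either side at any single pair $(\beta,L)$.

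## 5. Proof of the upper bounds

Constants $c,C>0$ may change from line to line. They, and all $o(\cdot)$ terms, are deterministic and uniform in $f\in H_{\mathcal N}(\beta,L)$. Let $T$ be the Taylor polynomial of $f$ at $x_0$ of degree $\langle\beta\rangle$, so that $|f(x)-T(x)|\le L|x-x_0|^\beta$.

We use that $Q(tu)/Q(u)\to t^{1/\mathfrak a}$ locally uniformly as $u\downarrow0$. We also use Potter's bounds: for every $\epsilon>0$ and all small $u'\le u$,
$$\tfrac12(u/u')^{1/\mathfrak a-\epsilon}\le Q(u)/Q(u')\le2(u/u')^{1/\mathfrak a+\epsilon};$$
see [1, Theorems 1.5.2 and 1.5.6]. Assumption 3.1(ii) gives
$$Q_x(u)=(1+o(\tau))Q(u)\quad\text{uniformly for }|x-x_0|\le\ell^3h_n,\quad n^{-1}\le u\le e^{-\sqrt\ell/2}.\tag{5.1}$$

Put $\delta(h)=Q(u_h)$ and $\bar h=n^{-1/(\mathfrak a\bar\beta+1)}$. Let $h^*$ and $h^-$ be the largest elements of $\mathcal H$ not exceeding $h_n$ and $e^{-\sqrt M}h_n$, respectively. Then $Lh^\beta\le2\delta(h)$ for $h\le h^*$, and
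$$\delta(h^*)\asymp\psi_n,\qquad e^{c\sqrt M}\psi_n\le\delta(h^-)\le e^{C\sqrt M}\psi_n.\tag{5.2}$$

Call an interval $I$ *good* if each of its $J=32r^4$ equal subintervals contains a design point with $U_j\le\sqrt\ell/(n|I|)$. For the intervals of Section 2.1,
$$P(I\text{ is not good})\le Je^{-\sqrt\ell/(2J)}\le e^{-\ell^{1/3}}.\tag{5.3}$$
Call $h$ good if $I(h)$ and $I(h^\flat)$ are good. The following result is proved in Section 8.

**Proposition 5.1.** *There is an event $\mathcal A$ with $P(\mathcal A^c)\le e^{-\ell^2/5}$ on which the following holds for all $h\in\mathcal H$ with $h\le h^*$.*

(a) *For $u\in[u_h/(2M),2Mu_h]$,*
$$(1-\tau/4)Q((1-\tau/4)u)\le\hat Q_h(u)\le(1+\tau/4)Q((1+\tau/4)u).$$

(b) $\|p_h-f\|_{W_h}\le\ell^C\delta(h)$.

(c) *If $h$ is good, then*
$$0\le p_h(x_0)-f(x_0)\le3e^{-M}\delta(h),\qquad \|p_h-f\|_{W_h}\le4e^{-M}\delta(h)+e^{C\log^2M}Lh^\beta .$$

*Moreover, $\mathbb E_f\|p_h-f\|_{W_h}^{2q}\le n$ for these $h$.*

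By (a), on $\mathcal A$ and uniformly in $h\le h^*$,
$$\hat\delta_h\sim\delta(h),\qquad\hat\iota_h\to1/\mathfrak a,\qquad\hat{\mathfrak z}_h=(q/\mathfrak a)\log(\bar h/h)+o(\ell).\tag{5.4}$$
In particular $\hat{\mathfrak z}_{h^*}=(\xi+o(1))\ell$.

### 5.1. Acceptance of accurate polynomials

Let $\mathcal C_h=\{\mathcal G_h(U)\le\hat{\mathfrak z}_h\}$ and $\epsilon_n=\exp(-M^{1/3})$.

**Lemma 5.1.** *Uniformly in $h\le h^*$, we have $P(\mathcal A\setminus\mathcal C_h)\le n^{o(1)}(h/\bar h)^{q/\mathfrak a}$. On $\mathcal A\cap\mathcal C_h$, every polynomial $p$ of degree at most $r$ with $\|p-f\|_{W_h}\le\epsilon_n\delta(h)$ is accepted at $h$.*

*Proof.* With the labels $U_j$, independence gives
$$\mathbb E\exp\Big(\sum_D\theta_DN_D\Big)\le\exp\Big(\sum_D\mu_D(e^{\theta_D}-1)\Big).$$
Optimising over $\theta$ shows that any given vector of counts $(k_D)$ has probability at most $\exp(-\sum_D\mu_D\Phi(k_D/\mu_D))$. There are at most $2M^4$ cells, and $\Phi(t)\ge t$ for $t\ge8$. Hence
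$$P(\mathcal G_h(U)>z)\le e^{-(1-\tau)z}\prod_D\sum_{k\ge0}e^{-\tau\mu_D\Phi(k/\mu_D)}\le e^{-(1-\tau)z}(10\ell)^{2M^4}.$$
The last factor is $n^{o(1)}$, and (5.4) gives the first claim.

For the second claim take $v_j=U_j$. By Proposition 5.1(a), the upper threshold in (2.1) is at least $(1+\tau/2)Q(u)$ and the lower one is at most $(1-\tau/2)Q(u)$. For every level, $\tau Q(u)\ge M^{-C}\delta(h)$, which is of larger order than $\epsilon_n\delta(h)$. So (2.1) follows from (5.1) and the monotonicity of $Q_{x_j}$. The bound on $\|p-p_h\|_{W_h}$ follows from Proposition 5.1(b). ∎

For good $h\le h^-$, Proposition 5.1(c) gives $\|p_h-f\|_{W_h}\le\epsilon_n\delta(h)$. Since $\delta$ is nonincreasing, we conclude:
$$\text{if }h\le h^-\text{ is good and }\mathcal A\cap\textstyle\bigcap_{h'\le h}\mathcal C_{h'}\text{ occurs, then }\hat h\ge h.\tag{5.5}$$

Let $\mathcal B$ be the event that, at bandwidth $h^*$ and with the labels $U_j$, every cell satisfies $|N_D/\mu_D-1|\le\tau$. Define
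$$\mathcal T=\mathcal A\cap\mathcal B\cap\bigcap_{h\le h^*}\mathcal C_h\cap\{\text{all }h\in\mathcal H\cap[h^-,h^*]\text{ are good}\}.$$
Chernoff's bound, (5.3) and Lemma 5.1 give $P(\mathcal T^c)\le e^{-\ell^{1/4}}$. On $\mathcal T$ we have $\hat h\ge h^-$ by (5.5).

**Lemma 5.2.** $\mathbb E_f\big[|\hat f(x_0)-f(x_0)|^q\mathbf 1_{\mathcal T^c}\big]=o(\rho_n^q)$.

*Proof.* Put $\check h=\hat h\wedge h^*$ and $R_h=\|p_h-f\|_{W_h}+\ell^M\hat\delta_h$. By Definition 1, $\|\hat p-f\|_{W_{\check h}}\le R_{\check h}$. Take $h=\check h$ in the minimum defining $\Delta$ and use $Y_j\le f(x_j)$. This gives
$$|\hat f(x_0)-f(x_0)|\le(r+2)R_{\check h}.$$
By Cauchy–Schwarz and Proposition 5.1, the event $\mathcal A^c$ contributes less than any power of $1/n$. On $\mathcal A$ the error is at most $\ell^{2M}\delta(\check h)$. It remains to bound
$$\ell^{2qM}\Big(\delta(h^-)^qP(\mathcal T^c)+\sum_{h<h^-}\delta(h)^qP(\mathcal A,\hat h=h)\Big).\tag{5.6}$$

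Let $h=2^{-k}h^-$ and $m=k\wedge\lceil\ell^{3/4}\rceil$. By (5.5), on $\mathcal A\cap\{\hat h=h\}$ one of two things happens: none of $2h,\dots,2^mh$ is good, or some $\mathcal C_{h'}$ with $h'\le2^mh$ fails.

In the first case, at least $m/2$ of at most $2m$ given disjoint intervals are not good. This has probability at most $4^me^{-m\ell^{1/3}/2}\le e^{-m\ell^{1/3}/3}$. Since $\delta(h)\le2^{Ck}\delta(h^-)$, the terms with $m=k$ sum to at most $\delta(h^-)^qe^{-\ell^{1/4}}$. The terms with $m<k$ are smaller than any power of $1/n$.

The second case has probability at most $n^{o(1)}(h/\bar h)^{q/\mathfrak a}$, because $2^m=n^{o(1)}$. Since $\delta(h)=n^{o(1)}(nh)^{-1/\mathfrak a}$, these terms sum to $n^{o(1)}(n\bar h)^{-q/\mathfrak a}=\psi_n^qn^{-\xi+o(1)}$.

By (5.2), the expression (5.6) is therefore $O(\psi_n^q\ell^{-v})$ for every $v$. As $\rho_n\ge\psi_n\ell^{-C}$, the claim follows. ∎

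### 5.2. Polynomials accepted at the oracle bandwidth

Write $\Omega_R=\Omega\cap[-R,R]$. For a polynomial $p$ put
$$P(z)=\frac{(p-T)(x_0+h_nz)}{\psi_n},\qquad F(z)=\frac{(f-T)(x_0+h_nz)}{\psi_n},\qquad g=P-F.$$
Let $\mathcal K_n$ be the deterministic set of all $g$, taken with this decomposition, that arise from some $f\in H_{\mathcal N}(\beta,L)$, some outcome in $\mathcal A\cap\mathcal B$ and some $p$ accepted at $h^*$. Put $d=\lfloor\beta\rfloor+1$.

**Proposition 5.2.**

(a) *Fix $R$. Uniformly on $\mathcal K_n$, the functions $P,\dots,P^{(d-1)}$ are bounded on $\Omega_R$, $\|P^{(d)}\|_{\Omega_R}\to0$, and $g\ge-M^{-c}$ on $\Omega_R$.*

(b) *Every sequence $g_n=P_n-F_n\in\mathcal K_n$, with $n\to\infty$, has a subsequence along which $P_n\to P$ and $F_n\to F$ locally uniformly, together with their derivatives up to the orders $d$ and $\langle\beta\rangle$, respectively. The limit $P$ is a polynomial of degree at most $\beta$, with $|P^{(\beta)}|\le1$ if $\beta$ is an integer. The function $g=P-F$ satisfies*
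$$g\in\mathcal F,\qquad g\ge0,\qquad\kappa\int_\Omega g^{\mathfrak a}\le\xi .$$

*Proof.* Put $z_j=(x_j-x_0)/h_n$, so that
$$p(x_j)-Y_j=\psi_ng(z_j)+|\varepsilon_j|.$$
In these units the columns have width of order $1/M$. They fill an interval $W$ of length between $M/2$ and $2M$, apart from a gap of length $O(1/M)$ at the origin.

(a) On $\mathcal B$, every column contains a point with $U_j\le u_{h^*}/M$, and hence with $|\varepsilon_j|\le M^{-c}\psi_n$. The first line of (2.1) gives
$$g(z_j)\ge-M^{-c}\quad\text{at some point of every column.}\tag{5.7}$$
A column with no label $v_j\le u_{h^*}$ contributes at least $(1+o(1))\ell/M$ to $\mathcal G_{h^*}(v)$. Such columns therefore have total length at most $\xi+1$. By (2.1), every other column contains a point where $g\le C$. By (5.7) and continuity, it then contains a point where $|g|\le C$. So every point of $W$ is within distance $C$ of a point where $|g|\le C$.

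Now $|F(z)|\le|z|^\beta$, and Markov's inequality (7.1) gives $\|P'\|_W\le4r^2\|P\|_W/M$. Hence
$$\|P\|_W\le C+M^\beta+Cr^2M^{-1}\|P\|_W,$$
so $\|P\|_W\le CM^\beta$. Applying (7.1) $d$ times yields $\|P^{(d)}\|_W\le Cr^{2d}M^{\beta-d}\to0$.

On compact sets, $P$ and its derivatives up to order $d$ therefore differ by $o(1)$ from those of its Taylor polynomial of degree $d-1$. That polynomial is bounded at $d$ points which lie in a fixed compact set and have mutual distances at least one. By Lagrange interpolation its coefficients are bounded.

It follows that $g$ is uniformly Hölder continuous of order $\beta\wedge1$ on compact sets. Together with (5.7), this gives $g\ge-M^{-c}$ on $\Omega_R$.

(b) Part (a) and the Arzelà–Ascoli theorem give the convergence, with $\deg P\le\beta$, $F\in H_\Omega(\beta,1)$ and $g\ge0$.

Choose labels as in Definition 1, and put $V_j=nh_nU_j/\ell$ and $\tilde V_j=nh_nv_j/\ell$. By the definition of $\mathcal B$, the counting measure of the points $(z_j,V_j)$, divided by $\ell$, converges vaguely to Lebesgue measure on $(\Omega\setminus\{0\})\times[0,\infty)$. By (5.1) and monotonicity, for fixed $s$ and uniformly over $z_j\in W$,
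$$(|\varepsilon_j|/\psi_n)\wedge s-V_j^{1/\mathfrak a}\wedge s\to0 .$$

Fix $t>0$ and $\epsilon>0$, and let $t_n\to t$ be rescaled levels. The two thresholds of (2.1) at $t_n$, divided by $\psi_n$, tend to $t^{1/\mathfrak a}$. For $z_j$ in a compact interval $I\subset\Omega\setminus\{0\}$ and large $n$, we thus have
$$g(z_j)+V_j^{1/\mathfrak a}\le t^{1/\mathfrak a}-\epsilon\ \Longrightarrow\ \tilde V_j\le t_n\ \Longrightarrow\ g(z_j)+V_j^{1/\mathfrak a}\le t^{1/\mathfrak a}+\epsilon .$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives
$$\ell^{-1}\#\{j:z_j\in I,\ \tilde V_j\le t_n\}\to\int_I(t^{1/\mathfrak a}-g(z))_+^{\mathfrak a}\,dz .$$
So the normalised counting measure of the points $(z_j,\tilde V_j)$ has the limiting density
$$\lambda(z,t)=(1-g(z)t^{-1/\mathfrak a})^{\mathfrak a-1}\mathbf 1\{t>g(z)^{\mathfrak a}\}.$$

Let $\theta$ be a step function on rectangles, with compact support in $(\Omega\setminus\{0\})\times[0,\infty)$. Round its rectangles to unions of cells, and apply $\mu\Phi(N/\mu)\ge\theta N-\mu(e^\theta-1)$ in each cell. Since $\mathcal G_{h^*}(v)\le(\xi+o(1))\ell$, we obtain
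$$\iint(\theta\lambda-e^\theta+1)\,dz\,dt\le\xi .$$
By dominated convergence this extends to bounded measurable $\theta$ with such support. Take $\theta=(-k)\vee\log\lambda\wedge k$ on an exhausting sequence of compact sets. The integrands are nonnegative and tend to $\Phi(\lambda)$, so Fatou's lemma gives $\iint\Phi(\lambda)\le\xi$. By scaling and Lemma 7.2, $\int_0^\infty\Phi(\lambda(z,t))\,dt=\kappa g(z)^{\mathfrak a}$. Hence $\kappa\int g^{\mathfrak a}\le\xi$.

Finally, let $\beta$ be an integer. Then $|F(z)|\le|z|^\beta/\beta!$. If $|P^{(\beta)}|>1$, then $|g(z)|\to\infty$ as $z\to\infty$, which contradicts the integrability of $g^{\mathfrak a}$. So $|P^{(\beta)}|\le1$ and $g\in\mathcal F$. ∎

### 5.3. The two risks

*Proof of Theorem 3.1.* By Lemma 5.2 it suffices to bound the error on $\mathcal T$.

Suppose first that $\hat h\ge h^*$. Then $\hat p$ is accepted at $h^*$, so $\hat p(x_0)-f(x_0)=\psi_ng(0)$ with $g\in\mathcal K_n$. Proposition 5.2(a) gives $g(0)\ge-M^{-c}$ and
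$$0\le\Delta\le rE_{h^*}+e^{-M}\hat\delta_{h^*}\le(rM^{-c}+Ce^{-M})\psi_n=o(\psi_n).$$
By the scale invariance of $\mathcal F$, every limit in Proposition 5.2(b) satisfies $\kappa A^+g(0)^{\mathfrak a+1/\beta}\le\xi$. Hence $\limsup_n\sup_{g\in\mathcal K_n}g(0)\le C^+(\xi)$.

Suppose next that $h^-\le\hat h<h^*$. By Proposition 5.1(c) and (5.2),
$$0\le\hat p(x_0)-f(x_0)\le3e^{-M}\delta(h^-)=o(\psi_n).\tag{5.8}$$
Also $\|\hat p-T\|_{W_{\hat h}}\le e^{C\log^2M}\psi_n$, so (7.1) gives $\|(\hat p-T)'\|_{W_{\hat h}}\le e^{2\sqrt M}\psi_n/h_n$. Take $h'\in\mathcal H$ of order $e^{-3\sqrt M}h_n$. Since $\hat p(x_0)\ge T(x_0)$,
$$E_{h'}\le L(h')^\beta+e^{2\sqrt M}\psi_nh'/h_n\le e^{-c\sqrt M}\psi_n .$$
Moreover $\hat\delta_{h'}\le e^{C\sqrt M}\psi_n$. Hence $\Delta=o(\psi_n)$, and the whole error is $o(\psi_n)$ in this case. ∎

*Proof of Theorem 3.2.* By Lemma 5.2, (5.8) and $\Delta\ge0$, only the event $\mathcal T'=\mathcal T\cap\{\hat h\ge h^*\}$ matters.

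*Step 1: decoupling.* Let $p^\circ=p_h$ for the largest $h\ge h^*$ such that $p_h$ is accepted at all bandwidths in $\mathcal H\cap[h^-,h]$. Put $p^\circ=0$ if there is no such $h$. Let $h^\circ=(h^-)^\flat/2\in\mathcal H$. The quantities defined at a bandwidth $h$ in Sections 2.1 and 2.2 use no design point closer to $x_0$ than $h^\flat$. So $p^\circ$ is independent of the errors with $|x_j-x_0|\le h^\circ$.

On $\mathcal T$, a polynomial accepted at $h^*$ differs from $f$ by at most $C\psi_n$ on $\{|x-x_0|\le h_n\}$, by Proposition 5.2(a). For $h<h^-$ this set contains $W_h$, and $C\psi_n\le\epsilon_n\delta(h)$ by (5.2). By Lemma 5.1, such a polynomial is accepted at every $h<h^-$. Therefore $\hat p=p^\circ$ on $\mathcal T'$.

For $h\ge h^\circ$ we have $E_h\ge E_{h^\circ}$. For $h<h^\circ$ we have $e^{-M}\hat\delta_h\ge e^{-M}2^{cMr}\psi_n\ge\psi_n$ on $\mathcal A$. Since $f(x_0)-\hat p(x_0)\le\psi_n$ on $\mathcal T'$, it follows there that
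$$(f(x_0)-\hat f(x_0))_+\le(f(x_0)-p^\circ(x_0)-rE_{h^\circ})_+ .$$

For a deterministic $g$ define
$$G(y)=-g(w_ny)/w_n^\gamma,\qquad y_j=\frac{x_j-x_0}{b_n},\qquad b_n=h_nw_n,$$
$$\mathcal R_n(g)=\mathbb E\Big(G(0)-r\max_{|x_j-x_0|\le h^\circ}\big(G(y_j)-|\varepsilon_j|/\rho_n\big)_+\Big)_+^q .$$
Let $g^\circ$ be the function $g$ belonging to $p^\circ$. The event $\{\mathcal R_n(g^\circ)\le\sup_{\mathcal K_n}\mathcal R_n\}$ contains $\mathcal T'$ and is determined by $p^\circ$. Conditioning on $p^\circ$ gives
$$\rho_n^{-q}\,\mathbb E_f\big[(f(x_0)-\hat f(x_0))_+^q\mathbf 1_{\mathcal T'}\big]\le\sup_{g\in\mathcal K_n}\mathcal R_n(g).$$

*Step 2: the local limit.* Take any sequence $g_n\in\mathcal K_n$, with rescaled versions $G_n$, and put $s_n=G_n(0)$. We may assume $s_n>0$, and we pass to subsequences freely. Note that $h^\circ/b_n\to\infty$. The variable in $\mathcal R_n(g_n)$ vanishes unless $|\varepsilon_j|>\rho_n(G_n(y_j)-s_n/r)$ for all the indices involved. Hence, for every fixed $R$,
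$$\mathcal R_n(g_n)\le s_n^q\exp\Big(-\sum_{y_j\in\Omega_R}P\big(|\varepsilon_j|\le\rho_n(G_n(y_j)-s_n/r)\big)\Big).\tag{5.9}$$
By (3.1) and (5.1), $nb_nP(|\varepsilon_j|\le\rho_nt)\to t^{\mathfrak a}$, uniformly in these $j$ and locally uniformly in $t\ge0$.

By Proposition 5.2(a), $g_n\in H_{\Omega_1}(\gamma,C)$, so $G_n\in H_{\Omega_{1/w_n}}(\gamma,C)$. Thus
$$|G_n(y)-s_n-\sigma_ny|\le C|y|^\gamma,$$
where $\sigma_n=G_n'(0)$ if $\gamma>1$ and $\sigma_n=0$ otherwise. The case $\gamma>1$ occurs only for $\Omega=\mathbb R$.

If $s_n\to\infty$, then $G_n\ge s_n-C$ on $[0,1]$ or on $[-1,0]$. Since $s_n\le\ell^C$, (5.1) and Potter's bounds show that the sum in (5.9) is at least $cs_n^{\mathfrak a/2}$. So $\mathcal R_n(g_n)\to0$. The same conclusion holds if $s_n$ is bounded and $|\sigma_n|\to\infty$, because the sum then diverges. It is trivial if $s_n\to0$.

In the remaining case, $s_n\to s\in(0,\infty)$ and $G_n\to G$ locally uniformly. Letting $n\to\infty$ and then $R\to\infty$ in (5.9), we find
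$$\limsup_n\mathcal R_n(g_n)\le s^q\exp\Big(-\int_\Omega G_+^{\mathfrak a}\Big).$$
By (3.2) it suffices to prove $\int_\Omega G_+^{\mathfrak a}\ge A^-s^{\mathfrak a+1/\gamma}$. We may assume that $g_n\to g$ as in Proposition 5.2(b).

Let $\beta=\gamma$. Then $G_n=w_n^{-\beta}F_n(w_n\cdot)-w_n^{-\beta}P_n(w_n\cdot)$, and the first term has Hölder constant at most one. For non-integer $\beta$, the Hölder constant of the second term on compact sets is $O(w_n^{d-\beta})\to0$. For integer $\beta$, its $\beta$-th derivative tends locally uniformly to a constant in $[-1,1]$. So $G\in\mathcal F$, and the bound follows by scaling.

Let $\beta>\gamma$, so that $\gamma\in\{1,2\}$. Then $g(0)=-\lim w_n^\gamma s_n=0$, and
$$G_n^{(\gamma)}(y)=-g_n^{(\gamma)}(w_ny)\to-g^{(\gamma)}(0)\ge-B$$
locally uniformly. If $\gamma=1$, this gives $G(y)\ge s-By$ on $[0,\infty)$. If $\gamma=2$, it gives $G(y)\ge s+\sigma y-By^2/2$ on $\mathbb R$ for some $\sigma$. The integral of the $\mathfrak a$-th power of the positive part of this function is smallest at $\sigma=0$, as completing the square shows, and it is infinite if $B=0$. In both cases the bound follows. ∎

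## 6. Proof of the lower bounds

Let $S(y)=P(|\varepsilon_1|\le y)$. Under Assumption 4.1, $\varphi$ is regularly varying at $0$ with index $\mathfrak a-1$. Moreover $S(y)\sim y\varphi(y)/\mathfrak a$ and $S(Q(u))\sim u$; see [1, Section 1.5]. In particular,
$$S(\psi_n)\sim\frac\ell{nh_n},\qquad S(\rho_n)\sim\frac1{nb_n}.\tag{6.1}$$

As in [2, 15], we compare a smooth function with a rough one. The factor $\kappa$ arises from a Kullback–Leibler divergence. For pure power tails it is also a limiting case of Hayashi's formulas for Rényi divergences [10, Theorem 2].

**Lemma 6.1.** *Let $X_\vartheta(y)=\log(\varphi(y)/\varphi(y+\vartheta))$. As $\vartheta\downarrow0$,*
$$\int_0^\infty X_\vartheta(y)\varphi(y)\,dy\sim\kappa S(\vartheta),\qquad \int_0^\infty X_\vartheta(y)\varphi(y+\vartheta)\,dy=O(S(\vartheta)),$$
$$\int_0^\infty X_\vartheta(y)^2\big(\varphi(y)+\varphi(y+\vartheta)\big)\,dy=O(S(\vartheta)).$$

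*Proof.* We begin with the last integral. For $y\ge1$ we have $|X_\vartheta(y)|\le C\vartheta y^k$, so this range contributes $O(\vartheta^2)=o(S(\vartheta))$. For $y=\vartheta t\le1$ we have $|X_\vartheta(y)|\le C\log(1+1/t)$. Potter's bounds give
$$\vartheta\varphi(\vartheta t)/S(\vartheta)\le Cm(t),\qquad m(t)=t^{\mathfrak a-1}\max(t^\epsilon,t^{-\epsilon}),\qquad \vartheta t\le2 .$$
For small $\epsilon$ the function $\log^2(1+1/t)(m(t)+m(t+1))$ is integrable, since $0<\mathfrak a<2$. This proves the last claim.

The first two integrals equal, respectively,
$$S(\vartheta)+\int(e^{-X_\vartheta}-1+X_\vartheta)\varphi(y)\,dy\quad\text{and}\quad S(\vartheta)-\int(e^{X_\vartheta}-1-X_\vartheta)\varphi(y+\vartheta)\,dy .$$
Both integrands lie between $0$ and $X_\vartheta^2(\varphi(y)+\varphi(y+\vartheta))$. This proves the second claim. It also permits dominated convergence in the first expression. We have $\vartheta\varphi(\vartheta t)/S(\vartheta)\to\mathfrak at^{\mathfrak a-1}$ and $X_\vartheta(\vartheta t)\to(1-\mathfrak a)\log(1+1/t)$. So the first expression, divided by $S(\vartheta)$, tends to the middle term of (7.2), which equals $\kappa$. ∎

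**Lemma 6.2.** *Let $\tilde f_n$ satisfy (4.1), and fix a polynomial $f_0$ of degree at most $\beta$. Let $f_n$ be functions for which $\vartheta_j=(f_n-f_0)(x_j)$ satisfies*
$$\max_j|\vartheta_j|\to0,\qquad\sum_jS((\vartheta_j)_+)\to\Lambda<\infty,\qquad\limsup_n\frac\kappa\ell\sum_jS((-\vartheta_j)_+)<\xi .$$
*Then $\liminf_nP_{f_n}(|\tilde f_n-f_0(x_0)|\le\epsilon\rho_n)\ge e^{-\Lambda}$ for every $\epsilon>0$.*

*Proof.* Let $\mathcal V=\{Y_j<f_0(x_j)\text{ for all }j\}$. Then
$$P_{f_n}(\mathcal V)=\prod_j\big(1-S((\vartheta_j)_+)\big)\to e^{-\Lambda}.$$
Under $P_{f_n}$ and on $\mathcal V$, the logarithm of the ratio of the densities of $P_{f_n}$ and $P_{f_0}$ equals
$$\sum_{\vartheta_j<0}X_{|\vartheta_j|}(|\varepsilon_j|)-\sum_{\vartheta_j>0}X_{\vartheta_j}(|\varepsilon_j|-\vartheta_j).$$
Given $\mathcal V$, the summands are independent. For $\vartheta_j>0$, the variable $|\varepsilon_j|-\vartheta_j$ has the conditional density $\varphi(\cdot+\vartheta_j)/(1-S(\vartheta_j))$. By Lemma 6.1, the conditional mean of the sum is $(\kappa+o(1))\sum_jS((-\vartheta_j)_+)+O(1)$, and its conditional variance is $O(\ell)$. By Chebyshev's inequality there is $\xi'<\xi$ such that the ratio exceeds $n^{\xi'}$ with conditional probability $o(1)$.

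Let $\mathcal E=\{|\tilde f_n-f_0(x_0)|>\epsilon\rho_n\}$. By (4.1), $P_{f_0}(\mathcal E)\le n^{-\xi+o(1)}$. Hence $P_{f_n}(\mathcal E\cap\mathcal V)\le n^{\xi'}P_{f_0}(\mathcal E)+o(1)\to0$. ∎

*Proof of Theorem 4.1.* By scaling and Lemma 7.4, there are compactly supported $g\in\mathcal F$ with $g\ge0$, $\kappa\int g^{\mathfrak a}<\xi$ and $g(0)$ arbitrarily close to $C^+(\xi)$. Let $t$ be the coefficient attached to $g$ in the definition of $\mathcal F$. Put
$$f_0(x)=Lt(x-x_0)^\beta/\beta!,\qquad f_n(x)=f_0(x)-\psi_ng((x-x_0)/h_n).\tag{6.2}$$
Then $f_n\in H_{[0,1]}(\beta,L)$. By (6.1) and a Riemann sum approximation, $\ell^{-1}\sum_jS((-\vartheta_j)_+)\to\int g^{\mathfrak a}$. So Lemma 6.2 applies with $\Lambda=0$. It shows that $(\tilde f_n-f_n(x_0))/\psi_n\to g(0)$ in $P_{f_n}$-probability, which proves the theorem. ∎

*Proof of Theorem 4.2.* Fix $s>0$. We construct $f_0$ and $f_n\in H_{[0,1]}(\beta,L)$ as in Lemma 6.2, with $(f_n-f_0)(x_0)/\rho_n$ arbitrarily close to $s$ and $\Lambda$ arbitrarily close to $A^-s^{\mathfrak a+1/\gamma}$. The lower limit in the theorem is then at least $s^q\exp(-A^-s^{\mathfrak a+1/\gamma})$, and (3.2) completes the proof.

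Let $\beta=\gamma$. By scaling and Lemma 7.4, choose a compactly supported $G\in\mathcal F$, with coefficient $t$, such that $G(0)$ is close to $s$ and $\int G_+^{\mathfrak a}$ is close to $A^-s^{\mathfrak a+1/\beta}$. Put
$$f_0(x)=-Lt(x-x_0)^\beta/\beta!,\qquad f_n(x)=f_0(x)+\rho_nG((x-x_0)/b_n).$$
Since $\rho_n=Lb_n^\beta$, we have $f_n\in H_{[0,1]}(\beta,L)$. By (6.1), $\Lambda=\int G_+^{\mathfrak a}$ and $\sum_jS((-\vartheta_j)_+)=O(1)$.

Let $\beta>\gamma$. We place a narrow peak above $f_0$ next to a wide depression below it. By Lemma 7.4, choose a compactly supported $g\ge0$ with $g(0)=0$ and $\kappa\int g^{\mathfrak a}<\xi$, such that $B'=g^{(\gamma)}(0)>0$ is close to $B$ and $g(z)-tz^\beta/\beta!$ has Hölder constant less than one for some $t$. If $\gamma=2$, then $g'(0)=0$ because $0$ is an interior minimum. In both cases, $g(z)\sim B'|z|^\gamma/\gamma$ as $z\to0$ in $\Omega$.

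Let $K$ be smooth with $0\le K\le1$ and $K=1$ near $0$. Choose its support so small that $g(z)\ge B'|z|^\gamma/(2\gamma)$ there. With $f_0$ from (6.2) and $z=(x-x_0)/h_n$, put
$$f_n(x)=f_0(x)-\psi_ng(z)+s\rho_nK(z).$$
Since $\rho_n=o(\psi_n)$, we have $f_n\in H_{[0,1]}(\beta,L)$ for large $n$. The negative part of $f_n-f_0$ is at most $\psi_ng(z)$, which gives the last condition of Lemma 6.2. In the variable $y=(x-x_0)/b_n$, the function $(f_n-f_0)_+/\rho_n$ has uniformly bounded support and converges uniformly to $(s-B'|y|^\gamma/\gamma)_+$. Hence
$$\Lambda=s^{\mathfrak a+1/\gamma}\int_\Omega(1-B'|y|^\gamma/\gamma)_+^{\mathfrak a}\,dy,$$
which tends to the required value as $B'\to B$. ∎

## 7. Auxiliary lemmas

We use two classical inequalities for a polynomial $p$ of degree at most $r$ and an interval $I$, due to Markov and Chebyshev (see [6]):
$$\|p'\|_I\le\frac{2r^2}{|I|}\|p\|_I,\qquad|p(x)|\le\Big(2+\frac{4\operatorname{dist}(x,I)}{|I|}\Big)^r\|p\|_I.\tag{7.1}$$
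The next lemma is a version of Theorem 3.1 of [12] with explicit dependence on the degree.

**Lemma 7.1.** *Split $I$ into $J=32r^4$ equal subintervals, each containing a design point. Let $Z_I$ be the largest of the $J$ minima of $|\varepsilon_j|$ over the subintervals. If $\|f-p_0\|_I\le b$ for a polynomial $p_0$ of degree at most $r$, then $\tilde p_I$ exists and*
$$\|\tilde p_I-f\|_I\le34r^2(Z_I+b).$$

*Proof.* Rescale to $I=[0,1]$. The polynomial $p_0+b$ satisfies the constraints. Let $p$ satisfy them too, with $\int p\le\int(p_0+b)$, and put $v=p-p_0-b$ and $Z=Z_I+2b$. Each subinterval contains a point where $v\ge-Z$. By (7.1), $v\ge-Z-2r^2\|v\|_I/J$ everywhere. As $\int v\le0$,
$$\int|v|\le2Z+\|v\|_I/(8r^2).$$
Applying (7.1) near a maximiser of $|v|$ gives $\int|v|\ge\|v\|_I/(4r^2)$. Hence $\|v\|_I\le16r^2Z$. This yields the bound, and existence follows by compactness. ∎

**Lemma 7.2.** *Let $k(y)=(1+y)^{\mathfrak a-1}-y^{\mathfrak a-1}-(\mathfrak a-1)y^{\mathfrak a-1}\log(1+1/y)$. For every $\mathfrak a>0$,*
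$$\int_0^\infty\Phi\big((1-t^{-1/\mathfrak a})^{\mathfrak a-1}\mathbf 1\{t>1\}\big)\,dt=1+\mathfrak a\int_0^\infty k(y)\,dy=\kappa.\tag{7.2}$$

*Proof.* The first equality follows from $\Phi(0)=1$ and the substitution $t=(1+y)^{\mathfrak a}$. For $\mathfrak a=1$ we have $k=0$. For $\mathfrak a\ge2$ the integral diverges, since $k(y)\sim(\mathfrak a-1)^2y^{\mathfrak a-3}/2$. Otherwise, integration by parts gives
$$1+\mathfrak a\int_0^Rk=(R+1)^{\mathfrak a}-R^{\mathfrak a}-(\mathfrak a-1)R^{\mathfrak a}\log(1+1/R)-(\mathfrak a-1)\int_0^R\frac{y^{\mathfrak a-1}}{1+y}\,dy .$$
For $\mathfrak a<1$ the limit is $(1-\mathfrak a)\Gamma(\mathfrak a)\Gamma(1-\mathfrak a)=\kappa$. For $1<\mathfrak a<2$, write $y^{\mathfrak a-1}/(1+y)=y^{\mathfrak a-2}-y^{\mathfrak a-2}/(1+y)$. The terms of order $R^{\mathfrak a-1}$ cancel, and the limit is $(\mathfrak a-1)\Gamma(\mathfrak a-1)\Gamma(2-\mathfrak a)=\kappa$. ∎

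**Lemma 7.3.** *We have $0<A^+<\infty$, $A^->0$ and, when $\beta>\gamma$, $B<\infty$. If $\mathfrak a<2$, then also $A^-<\infty$ and, when $\beta>\gamma$, $B>0$.*

*Proof.* A function $g\in\mathcal F$ differs from its Taylor polynomial of degree $\langle\beta\rangle$ at $0$ by at most $2|z|^\beta$. By finite dimensionality, a bound on $\int_0^1|g|^{\mathfrak a}$ bounds the coefficients of that polynomial. This gives $B<\infty$. It also gives equicontinuity at $0$, and hence $A^+>0$.

If $\beta=\gamma$ and $g(0)=1$, then $g(z)\ge1-2|z|^\beta$ on at least one half-line of $\Omega$, so $A^->0$. If $\beta>\gamma$, then $A^->0$ follows from $B<\infty$.

The remaining assertions follow by inserting a dilated smooth bump $K$, or a small multiple of $z^\gamma K(z)$. ∎

**Lemma 7.4.** *Let $g\in\mathcal F$ with coefficient $t$, and let $\theta\in(0,1)$. There is a smooth compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ near $0$, such that $\theta g(z)\chi(z)-\theta tz^\beta/\beta!$ lies in $H_\Omega(\beta,L')$ for some $L'<1$.*

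*Proof.* Let $\chi(z)=\chi_0(\epsilon\log(1+z^2))$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $|\chi^{(i)}(z)|\le C\epsilon(1+|z|)^{-i}$ for each fixed $i\ge1$. Put $m=\langle\beta\rangle$ and $\alpha=\beta-m$. For $i\le m$ we have $|g^{(i)}(z)|\le C(1+|z|)^{\beta-i}$.

In Leibniz' formula for $(g\chi)^{(m)}$, each term other than $g^{(m)}\chi$ has derivative bounded by $C\epsilon(1+|z|)^{\alpha-1}$. Its Hölder constant of order $\alpha$ is therefore $O(\epsilon)$.

For non-integer $\beta$ and $|z|\le|z'|$,
$$|(g^{(m)}\chi)(z)-(g^{(m)}\chi)(z')|\le|z-z'|^\alpha+C\epsilon(1+|z|)^\alpha\log\frac{1+|z'|}{1+|z|}\le(1+C\epsilon)|z-z'|^\alpha .$$

For integer $\beta$ we have $(g^{(m)}\chi)'=\chi g^{(\beta)}+O(\epsilon)$ almost everywhere. The function $\chi g^{(\beta)}$ takes values in $[t-1,t+1]$, because this interval contains $0$.

In both cases $g\chi-tz^\beta/\beta!$ lies in $H_\Omega(\beta,1+C\epsilon)$. Choose $\epsilon$ with $\theta(1+C\epsilon)<1$. ∎

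## 8. Proofs for the preliminary estimators

*Proof of Proposition 5.1.* Fix $h\le h^*$. Since $2^{Mr}=\ell^{o(1)}$, (5.1) and Potter's bounds show that each good interval $I$ used at bandwidth $h$ satisfies
$$Z_I\le2Q\big(\sqrt\ell/(nh^\flat)\big)\le\ell^{-c}\delta(h).\tag{8.1}$$

Call a block of Section 2.1 *regular* if it is good and the order statistics of its uniform variables satisfy
$$|nh^\flat U_{(k)}/k-1|\le\tau/8\qquad\text{for }\sqrt\ell\le k\le\ell .$$
By (5.3) and Chernoff's bound for binomial variables, a block is irregular with probability at most $e^{-\ell^{1/3}}+2\ell e^{-c\tau^2\sqrt\ell}\le1/4$. The blocks are independent. By Hoeffding's inequality, a majority of them is regular with probability at least $1-e^{-\ell^2/4}$.

Let $\mathcal A$ be the event that the following two conditions hold for every $h\le h^*$ in $\mathcal H$:

- A majority of the blocks is regular.
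- For $I=I(h)$ and $I=I(h^\flat)$, each of the $J$ subintervals contains a point with $U_j\le\ell^3/(n|I|)$.

Since $|\mathcal H|\le2\ell$, we have
$$P(\mathcal A^c)\le2\ell\big(e^{-\ell^2/4}+2Je^{-\ell^3/(2J)}\big)\le e^{-\ell^2/5}.$$

(a) On a regular block, apply Lemma 7.1 with a Taylor polynomial of $f$ at a point of the block. By (8.1), each residual differs from $|\varepsilon_j|$ by at most
$$34r^2\big(\ell^{-c}\delta(h)+L(h^\flat)^\beta\big)\le e^{-M}\delta(h)=o\big(\tau Q(u_h/(4M))\big).$$
The same bound then holds for the order statistics. The rank $k=\lceil nh^\flat u\rceil$ lies in $[\sqrt\ell,\ell]$, so $U_{(k)}$ lies between $(1-\tau/4)u$ and $(1+\tau/4)u$. By (5.1) and monotonicity, the $k$-th smallest $|\varepsilon_j|$ lies between $(1-o(\tau))Q((1-\tau/4)u)$ and $(1+o(\tau))Q((1+\tau/4)u)$. So the asserted bounds hold for each regular block, and hence for the median.

(b), (c) Apply Lemma 7.1 with $p_0=T$, and extrapolate by the second inequality in (7.1). As $(CM)^r\le e^{C\log^2M}$, we obtain, for every outcome,
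$$\begin{aligned}
\|\tilde p_{I(h)}-f\|_{W_h}&\le e^{C\log^2M}\big(Z_{I(h)}+Lh^\beta\big),\\
|\tilde p_{I(h^\flat)}(x_0)-f(x_0)|&\le e^{C\log^2M}\big(Z_{I(h^\flat)}+L(h^\flat)^\beta\big).
\end{aligned}\tag{8.2}$$
On $\mathcal A$ both variables $Z$ are at most $2Q(\ell^3/(nh^\flat))\le\ell^C\delta(h)$. Also $\hat\delta_h\sim\delta(h)$ by (a). This proves (b).

If $h$ is good, then (8.1) and $L(h^\flat)^\beta\le2^{1-\beta Mr}\delta(h)$ show that the second bound in (8.2) is $o(e^{-M}\delta(h))$. Hence $p_h(x_0)-f(x_0)=(1+o(1))e^{-M}\delta(h)$. The identity
$$p_h-f=(\tilde p_{I(h)}-f)-(\tilde p_{I(h)}-f)(x_0)+(p_h-f)(x_0),$$
together with (8.1) and the first bound in (8.2), now gives (c).

Finally, by Assumption 3.1(iii), the minimum of $m$ of the $|\varepsilon_j|$ exceeds $y$ with probability at most $(Cy^{-\nu})^m$. Taking a fixed $m>2q/\nu$ gives $\mathbb EZ_I^{2q}\le CJ$. The moment bound follows from (8.2) and $\hat\delta_h\le1$. ∎
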